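# Reweighted Halfspace-Relaxation Projection Methods with the Optimal Number of Constraint Evaluations for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized halfspace-relaxation projection method for consistent split feasibility problems whose sets are described by $p$ convex, possibly nonsmooth, inequalities. The method uses no problem constants, and with probability one its iterates converge to a solution. Let $\kappa=GD/\varepsilon>2$, where $D$ is the initial distance to the solution set and $G$ bounds the subgradients and the norm of the coupling matrix. The method reaches residual $\varepsilon$ after an expected $O(p\kappa^{2/3}+\kappa^2)$ evaluations of single constraints and $O(\kappa)$ matrix-vector products. The first bound removes all logarithmic factors from the bound of Asi et al. (2021), and it is optimal among randomized methods when the dimension is unrestricted. If $\kappa$ is known and $p=o(\kappa^{4/3})$, a second method attains the exact asymptotic complexity $(1+o(1))\kappa^2$.

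## 1. Introduction

Given closed convex sets $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for $x\in C$ such that $Ax\in Q$. Following Qu and Xiu [2] and Li [3], we write $z=(x,y)$ and study

$$\text{minimize } f(z)=\tfrac12\|Bz\|^2\quad\text{subject to } z\in\Omega=C\times Q,\qquad B=(-A\ \ I).\tag{1.1}$$

We assume throughout that the SFP is consistent, so the solution set of (1.1) is $\Omega^*=\{z\in\Omega\mid Bz=0\}\ne\emptyset$. We also assume that

$$\Omega=\{z\mid c(z)\le0\},\qquad c=\max\{c_1,\dots,c_p\},\tag{1.2}$$

with convex functions $c_j:\mathbb R^{n+m}\to\mathbb R$ whose values and subgradients can be computed. For $p=1$ these are exactly the hypotheses of [3]. Large $p$ arises, for example, in the multiple-sets SFP [4].

Halfspace-relaxation projection (HRP) methods, which go back to Fukushima [5], replace $\Omega$ by

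$$\Omega_k=\{z\mid c(z^k)+(z-z^k)^T\xi^k\le0\},\qquad \xi^k\in\partial c(z^k).$$

The two methods of Li compute a predictor $\bar z^k=P_{\Omega_k}[z^k-\alpha_k\nabla f(z^k)]$ and correct it so that, for a constant $\tau>0$,

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\tau\|z^k-\bar z^k\|^2,\qquad\forall z^*\in\Omega^*.\tag{1.3}$$

The main theorem of [3] deduces that $\{z^k\}$ converges to a point of $\Omega^*$. It gives no bound on the work required.

To measure this work, define the residual

$$e(z)=\max\{\|Bz\|,c_1(z),\dots,c_p(z)\},\tag{1.4}$$

which vanishes exactly on $\Omega^*$. Let $D=\operatorname{dist}(z^0,\Omega^*)$, and let $U$ be the closed ball of radius $D$ about $P_{\Omega^*}(z^0)$. Let $G\ge\|B\|$ bound the norms of the subgradients of all $c_j$ on $U$, and put $\kappa=GD/\varepsilon$. A *constraint evaluation* computes one $c_j$ at one point, with a subgradient if one is requested.

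Summing (1.3) gives an iterate with $c(z^k)\le\varepsilon$ within $O(\kappa^2)$ iterations. Each iteration evaluates $\nabla f$ and all the $c_j$, so this bound amounts to $O(\kappa^2)$ products with $A$ and $A^T$ and $O(p\kappa^2)$ constraint evaluations. The relaxed CQ algorithm [6] and its simultaneous multiple-sets version [7] also inspect every constraint in each iteration. So does the accelerated Polyak minorant method of Deng, Lan and Lin [8], whose bound for nonsmooth constraints is again $O(p\kappa^2)$. Random subgradient projections [9, 10] inspect one constraint at a time. They control the mean square violation, however, and passing to the largest violation brings back the factor $p$.

Better bounds come from work on minimizing a maximum of convex functions. Shalev-Shwartz and Wexler [11] sample the functions with adaptive weights. Carmon, Jambulapati, Jin and Sidford [12] proved a lower bound of order $p\kappa^{2/3}+\kappa^2$ and an upper bound of order $p\kappa^{2/3}+\kappa^{8/3}$ up to logarithms. The closest earlier result is that of Asi, Carmon, Jambulapati, Jin and Sidford [13, Theorem 4]. Given $G$, $D$ and $\varepsilon$, their method succeeds with probability at least $1/2$ after an expected

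$$O\Big(\big[p(\kappa\log p)^{2/3}+\kappa^2\big]\log^2\kappa\Big)\tag{1.5}$$

function values and $O(\kappa^2\log^2\kappa)$ subgradients. Applied to (1.4), it treats $\|Bz\|$ as one more nonsmooth function.

This paper develops two randomized HRP methods. The first needs neither $G$ nor $D$. It retains Li's conclusion with probability one, and for $\kappa\ge1$ it reaches $e(z^k)\le\varepsilon$ after an expected

$$O(p\kappa^{2/3}+\kappa^2)\ \text{ constraint evaluations}\quad\text{and}\quad O(\kappa)\ \text{ products with } A \text{ and } A^T,\tag{1.6}$$

using at most $22\kappa^2$ subgradients (Theorem 5.1). The first bound in (1.6) is optimal up to an absolute constant when the dimension is unrestricted and $\kappa>2$. It also removes the logarithms in (1.5) for the minimization problem of [12] (Corollary 5.4). The second method takes $\varepsilon$ and $\kappa$ as input. It shows that, in the worst case, $p=o(\kappa^{4/3})$ constraints cost $(1+o(1))\kappa^2$ evaluations, the same as a single constraint (Corollary 6.2).

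The proofs use neither the ball optimization oracles of [12] nor the multilevel estimators of [13]. We average points of small *weighted mean square* violation, with weights chosen so that the *largest* violation of the average is small.

Several ingredients are borrowed. Reweighting violated constraints is the idea of Clarkson [14] and of [11]. Our weights are those of the implicitly normalized forecaster of Audibert and Bubeck [15], and their analysis is a scalar barrier argument in the manner of Batson, Spielman and Srivastava [16]. The anchored projection is Haugazeau's (see [17]), and geometric stopping of an inner loop was used by Lei and Jordan [18]. Cuts at an extrapolated point and restarts on residual reduction appear in [8]. Reusing one gradient over many subgradient steps is Lan's sliding [19]. The lower bounds adapt the constructions of [12, 20].

Section 2 collects preliminaries, and Section 3 states the methods. Section 4 analyzes the sampling and the weights. Section 5 proves convergence and the complexity bounds, Section 6 proves the lower bounds, and Section 7 concludes.

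## 2. Preliminaries

All norms are Euclidean, and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise. We allow a halfspace to be the whole space. For points $u$ and $w$, set

$$W(u,w)=\{z\mid (z-w)^T(w-u)\ge0\}.$$

**Lemma 2.1.** *If $X$ is nonempty, closed and convex, then $X\subseteq W(u,P_X(u))$. Moreover,*

$$\|z-u\|^2\ge\|z-w\|^2+\|w-u\|^2,\qquad\forall z\in W(u,w).\tag{2.1}$$

*Proof.* The inclusion is the variational characterization of the projection. Inequality (2.1) follows by expanding $\|(z-w)+(w-u)\|^2$. □

The subdifferentials of a finite convex function are uniformly bounded on bounded sets [21]. Hence a finite $G$ always exists.

**Lemma 2.2.** *For $z\in U$, one has $e(z)\le G\operatorname{dist}(z,\Omega^*)$.*

*Proof.* Let $z^*=P_{\Omega^*}(z)$ and $\xi\in\partial c_j(z)$. Then $c_j(z)\le c_j(z^*)+\xi^T(z-z^*)\le G\|z-z^*\|$. Also $\|Bz\|=\|B(z-z^*)\|\le G\|z-z^*\|$. □

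Finally, we define the weights. For $\sigma>0$ and $a\in\mathbb R^p$, the function $\lambda\mapsto\sum_j\sigma^2/(\lambda-a_j)^2$ decreases continuously from $+\infty$ to $0$ on $(\max_ja_j,\infty)$. Let $\lambda(a)$ be the point where it equals $1$. Then

$$q_j=\frac{\sigma^2}{(\lambda(a)-a_j)^2},\qquad j=1,\dots,p,\tag{2.2}$$

is a probability vector.

## 3. Reweighted Halfspace-Relaxation Projection Methods

Both methods are built from two procedures. Their parameters are a tolerance $\delta\ge0$, a threshold $\eta>0$, a number $\theta\in(0,1/2]$, an integer $L\ge1$ and a real number $K>0$. Every draw uses fresh randomness. For a probability vector $q$, define the convex function

$$V_q(z)=\sum_{j=1}^pq_j\,(c_j(z)-\delta)_+^2 .\tag{3.1}$$

**A relaxed projection.** The input is a point $u$, a halfspace $H\supseteq\Omega^*$ and a probability vector $q$. Draw an integer $T\ge0$ with

$$\mathbb P(T=t)=\frac1{K+1}\Big(\frac K{K+1}\Big)^t,\tag{3.2}$$

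so that $\mathbb ET=K$. Put $w^0=P_H(u)$. For $t=0,\dots,T-1$, draw an index $j$ according to $q$ and evaluate $c_j(w^t)$. If $c_j(w^t)\le\delta$, put $w^{t+1}=w^t$. Otherwise take $\xi\in\partial c_j(w^t)$ and put

$$\Omega_t=\{z\mid c_j(w^t)+(z-w^t)^T\xi\le0\},\qquad w^{t+1}=P_{H\cap W(u,w^t)\cap\Omega_t}(u).\tag{3.3}$$

The output is $u^+=w^T$.

**A round.** A round updates a point $u$, a sum $S\in\mathbb R^{n+m}$ and a score vector $a\in\mathbb R^p$.

(a) Compute $q$ from (2.2) with $\sigma=\eta/\theta$, and set $S':=S$.

(b) Do the following $L$ times. Form

$$H=\{z\mid z^T\nabla f(S'+u)\le0\},\tag{3.4}$$

compute a relaxed projection $u^+$ from $(u,H,q)$, and set $S':=S'+u^+$ and $u:=u^+$.

(c) Evaluate all constraints at $\bar u=(S'-S)/L$. If $V_q(\bar u)\le\eta^2$, the round is *accepted*: set $S:=S'$ and $a_j:=a_j+(c_j(\bar u)-\delta)_+$ for all $j$. Otherwise the round is *rejected*, and $S$ and $a$ are unchanged. The new $u$ is kept in both cases.

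### Algorithm 1 (self-adaptive method)

*Step 1.* Choose $z^0\in\mathbb R^{n+m}$, compute $e(z^0)$, and set $k=0$ and $\theta=1/2$.

*Step 2.* Put $\rho=e(z^k)$. If $\rho=0$, stop. Otherwise set $u:=z^k$, $\delta:=\rho/4$ and $L:=1$.

*Step 3 (a trial).* Set $S:=0$, $a:=0$ and

$$N=L^2,\qquad K=\frac{(N+2\sqrt p)^2}{L},\qquad\eta=\frac{\rho N}{8(N+2\sqrt p)}.\tag{3.5}$$

Perform rounds until $N$ have been accepted or $N$ have been rejected. If $N$ were accepted and $\hat z=S/(NL)$ satisfies $e(\hat z)\le\rho/2$, set $z^{k+1}=\hat z$ and $k:=k+1$, and go to Step 2.

*Step 4.* Otherwise the trial has failed. Set $L:=2L$, keep the current $u$, and go to Step 3.

### Algorithm 2 (method for a prescribed accuracy)

Given $z^0$, $\varepsilon>0$, $\kappa\ge\max\{1,GD/\varepsilon\}$ and $\theta\in(0,1/2]$, set

$$\delta=0,\quad\eta=\frac{\varepsilon}{1+3\theta},\quad N=\Big\lceil\frac{2\sqrt p}{\theta^2}\Big\rceil,\quad L=\Big\lceil\frac\kappa N\Big\rceil,\quad K=\frac{\theta\kappa^2}{NL}.\tag{3.6}$$

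Starting from $u=z^0$, $S=0$ and $a=0$, perform rounds until $N$ have been accepted. Return $\hat z=S/(NL)$.

*Remark 3.1.* The halfspace (3.4) contains $\Omega^*$, because $(z^*)^T\nabla f(v)=(Bz^*)^TBv=0$ for every $v$ and every $z^*\in\Omega^*$.

*Remark 3.2.* Conditionally on the past, a round makes $LK+p$ constraint evaluations in expectation. It makes $L$ products with each of $A$ and $A^T$.

*Remark 3.3.* The projection (3.3) involves three halfspaces, so it can be computed in $O(n+m)$ operations by examining the possible active sets. The methods store $O(n+m+p)$ numbers. We assume exact arithmetic, including the solution of one scalar equation for $\lambda(a)$ per round.

## 4. The Sampling Weights

We first estimate the progress of one relaxed projection. The estimate holds for any weights.

**Theorem 4.1.** *Let $u\in U$ and $H\supseteq\Omega^*$. Then the relaxed projection is well defined, $u^+\in H\cap U$, and*

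$$\|u^+-z^*\|^2\le\|u-z^*\|^2-\|u^+-u\|^2,\qquad\forall z^*\in\Omega^*,\tag{4.1}$$

$$K\,\mathbb EV_q(u^+)\le G^2\,\mathbb E\|u^+-u\|^2.\tag{4.2}$$

*If $\delta>0$, it computes at most $G^2\|u^+-u\|^2/\delta^2$ subgradients.*

*Proof.* We may generate the infinite sequence $\{w^t\}$ first and then draw $T$ independently of it.

By Lemma 2.1, $\Omega^*\subseteq W(u,w^0)$. Suppose that $\Omega^*\subseteq W(u,w^t)$. If (3.3) is used, the subgradient inequality gives $\Omega^*\subseteq\Omega_t$. The intersection in (3.3) therefore contains $\Omega^*$, and Lemma 2.1 gives $\Omega^*\subseteq W(u,w^{t+1})$. If $w^{t+1}=w^t$, this inclusion is trivial.

Thus every $w^t$ is defined and lies in $H$. Taking $z=z^*$ in (2.1) proves (4.1) with any $w^t$ in place of $u^+$. In particular, $w^t\in U$.

Since $w^{t+1}\in W(u,w^t)$, we may also take $z=w^{t+1}$ in (2.1). Summing gives

$$\sum_{t<T}\|w^{t+1}-w^t\|^2\le\|u^+-u\|^2.\tag{4.3}$$

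Whenever (3.3) is used, $w^{t+1}\in\Omega_t$, so

$$\delta<c_j(w^t)\le G\|w^{t+1}-w^t\|.$$

Together with (4.3), this bounds the number of subgradients. It also shows that the index drawn at step $t$ always satisfies $(c_j(w^t)-\delta)_+\le G\|w^{t+1}-w^t\|$. This index has law $q$ and is independent of $w^t$. Hence

$$\mathbb EV_q(w^t)\le G^2\,\mathbb E\|w^{t+1}-w^t\|^2.$$

By (3.2), $K\,\mathbb P(T=t)=\mathbb P(T>t)$. Therefore

$$K\,\mathbb EV_q(w^T)=\sum_{t\ge0}\mathbb P(T>t)\,\mathbb EV_q(w^t)\le G^2\,\mathbb E\sum_{t<T}\|w^{t+1}-w^t\|^2,$$

and (4.2) follows from (4.3). □

For a round, let $\Delta$ be the sum of $\|u^+-u\|^2$ over its $L$ relaxed projections, and let $Y=LK\,V_q(\bar u)$. A rejected round satisfies

$$Y>LK\eta^2.\tag{4.4}$$

The next theorem thus limits the number of rejections, however the weights change.

**Theorem 4.2.** *Consider a finite or infinite sequence of rounds. The first starts at $u^0\in U$, and each later round starts at the point $u$ left by its predecessor. Whether a round is performed, its parameters, and its initial $S$ and $a$ may depend on the past. With $d=\operatorname{dist}(u^0,\Omega^*)$, the sums over all rounds performed satisfy*

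$$\sum\Delta\le d^2,\qquad\mathbb E\sum Y\le G^2d^2.\tag{4.5}$$

*Proof.* Telescoping (4.1) with $z^*=P_{\Omega^*}(u^0)$ gives the first inequality.

Within a round, $q$ is fixed and $\bar u$ is the mean of the $L$ outputs $u^+$. By convexity, $Y$ is at most the sum of $K\,V_q(u^+)$ over these outputs. So (4.2) gives $\mathbb E[Y\mid\mathcal F]\le G^2\,\mathbb E[\Delta\mid\mathcal F]$, where $\mathcal F$ is the history before the round. The event that the round is performed belongs to $\mathcal F$. Summing over rounds, by monotone convergence, gives the second inequality. □

It remains to pass from the mean square test in (c) to a bound on every constraint. The test allows a violation as large as $\eta/\sqrt{q_j}$ in constraint $j$. With the weights (2.2), this amount is exactly the fraction $\theta$ of the gap $\lambda(a)-a_j$. To use this fact, define

$$\Phi(a)=\min_{\lambda>\max_ja_j}\Big\{\lambda+\sum_{j=1}^p\frac{\sigma^2}{\lambda-a_j}\Big\},\qquad\sigma=\frac\eta\theta.\tag{4.6}$$

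The expression in braces is convex in $\lambda$, and its derivative vanishes at $\lambda(a)$. So the minimum is attained there. Clearly $\Phi(a)\ge\max_ja_j$ and $\Phi(0)=2\sigma\sqrt p$.

**Lemma 4.3.** *Let $q$ be given by (2.2). If $v\in\mathbb R^p$ is nonnegative and $\sum_jq_jv_j^2\le\eta^2$, then*

$$\Phi(a+v)\le\Phi(a)+\frac{\eta}{1-\theta}.$$

*Proof.* Put $s_j=\lambda(a)-a_j=\sigma/\sqrt{q_j}$. The hypothesis gives $v_j\le\eta/\sqrt{q_j}=\theta s_j$. Hence $\lambda(a)$ is admissible in the definition of $\Phi(a+v)$, and

$$\Phi(a+v)-\Phi(a)\le\sum_j\frac{\sigma^2v_j}{s_j(s_j-v_j)}\le\frac1{1-\theta}\sum_jq_jv_j.$$

The last sum is at most $\eta$ by the Cauchy–Schwarz inequality. □

**Theorem 4.4.** *Perform rounds with fixed parameters, starting from $u\in U$, $S=0$ and $a=0$. When $N$ rounds have been accepted, the point $\hat z=S/(NL)$ satisfies*

$$c(\hat z)\le\delta+\eta\Big(\frac1{1-\theta}+\frac{2\sqrt p}{\theta N}\Big),\qquad\|B\hat z\|^2\le\frac{G^2}{N^2L^2}\sum\Delta,\tag{4.7}$$

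*where the sum is over the accepted rounds.*

*Proof.* The point $\hat z$ is the mean of the $N$ accepted points $\bar u$. By convexity, $c_j(\hat z)\le\delta+a_j/N$. Lemma 4.3 gives

$$a_j\le\Phi(a)\le\frac{2\eta\sqrt p}\theta+\frac{N\eta}{1-\theta},$$

which proves the first inequality.

For the second, each pass of (b) satisfies the identity

$$\|B(S'+u^+)\|^2=\|BS'\|^2+2(u^+)^T\nabla f(S'+u)+\|B(u^+-u)\|^2-\|Bu\|^2.$$

The second term on the right is nonpositive because $u^+\in H$. An accepted round therefore increases $\|BS\|^2$ by at most $G^2\Delta$. A rejected round leaves it unchanged. □

## 5. Convergence

We now prove the main result.

**Theorem 5.1.** *Let the SFP be consistent, with $\Omega$ given by (1.2). With probability one, every iteration of Algorithm 1 is completed, and $\{z^k\}$ either stops at a point of $\Omega^*$ or converges to one. The iterates satisfy*

$$\|z^{k+1}-z^*\|\le\|z^k-z^*\|\quad\forall z^*\in\Omega^*,\qquad e(z^{k+1})\le\tfrac12e(z^k).\tag{5.1}$$

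*For any $\varepsilon>0$ and $\kappa\ge\max\{1,GD/\varepsilon\}$, the work up to the first iterate with $e(z^k)\le\varepsilon$ is bounded as follows:*

1. *the expected number of constraint evaluations is $O(p\kappa^{2/3}+\kappa^2)$;*
2. *the expected number of products with $A$ and $A^T$ is $O(\kappa)$;*
3. *the number of subgradients is at most $22\kappa^2$.*

*Proof.* We first study one iteration. Condition on the history up to $z^k$, and suppose that $z^k\in U$ and $\rho=e(z^k)>0$. Put

$$d_k=\operatorname{dist}(z^k,\Omega^*),\qquad\kappa_k=Gd_k/\rho.$$

Lemma 2.2 gives $\kappa_k\ge1$. The point $u$ is not reset between trials, so Theorem 4.2 applies to all rounds of this iteration together, with $d=d_k$.

A trial can fail in two ways. Suppose first that $N=L^2$ of its rounds are rejected. By (3.5), $LK\eta^2=\rho^2L^4/64$, so (4.4) yields

$$\rho^2L^6\le64\sum_{\text{trial}}Y.\tag{5.2}$$

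Suppose instead that $N$ rounds are accepted but $e(\hat z)>\rho/2$. By (4.7) and (3.5),

$$c(\hat z)\le\frac\rho4+\frac{2\eta(N+2\sqrt p)}N=\frac\rho2.$$

Hence $\|B\hat z\|>\rho/2$. Since $NL=L^3$, (4.7) yields

$$\rho^2L^6\le4G^2\sum_{\text{trial}}\Delta.\tag{5.3}$$

Summing (5.2) and (5.3) over the failed trials and using (4.5), we obtain

$$\mathbb E\sum_{\text{failed trials}}L^6\le68\,\kappa_k^2.\tag{5.4}$$

Each trial has fewer than $2L^2$ rounds, and each round is almost surely finite. By (5.4), almost surely only finitely many trials fail. So the iteration is completed.

Let $\bar L$ be the value of $L$ in the successful trial. It is either $1$ or twice the value in the last failed trial. Thus (5.4) and Jensen's inequality give

$$\mathbb E\bar L^6=O(\kappa_k^2),\qquad\mathbb E\bar L^3=O(\kappa_k),\qquad\mathbb E\bar L^2=O(\kappa_k^{2/3}).\tag{5.5}$$

We have $LK\le2L^4+8p$. By Remark 3.2, the expected number of constraint evaluations in a trial, given the history before it, is at most

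$$2L^2(LK+p)+p=O(L^6+pL^2).$$

The trial makes $O(L^3)$ matrix-vector products. Sum over the trials performed, which have $L=1,2,4,\dots,\bar L$, and apply (5.5). The expected work of iteration $k$ is then

$$O(p\kappa_k^{2/3}+\kappa_k^2)\ \text{ constraint evaluations}\quad\text{and}\quad O(\kappa_k)\ \text{ products}.\tag{5.6}$$

By Theorem 4.1 and (4.5), the iteration computes at most $G^2d_k^2/\delta^2=16\kappa_k^2$ subgradients.

Next we prove convergence. The point $z^{k+1}$ is a mean of outputs $u^+$, and by (4.1) each of them is at least as close to every $z^*\in\Omega^*$ as $z^k$ is. This gives the first inequality of (5.1). The second is the test in Step 3. In particular $z^{k+1}\in U$ and $d_{k+1}\le D$, so the argument above applies to every iteration by induction.

If the algorithm stops, it does so in $\Omega^*$. Otherwise the bounded sequence $\{z^k\}$ has a cluster point $\tilde z$. Since $e$ is continuous and $e(z^k)\to0$, we have $\tilde z\in\Omega^*$. Then $\|z^k-\tilde z\|$ is nonincreasing by (5.1), and so it tends to zero.

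Finally we add up the work. Let $\bar k$ be the first index with $e(z^{\bar k})\le\varepsilon$. For $k<\bar k$, (5.1) gives $e(z^k)>2^{\bar k-1-k}\varepsilon$, and hence $\kappa_k\le2^{-(\bar k-1-k)}\kappa$. It follows that, pathwise,

$$\sum_{k<\bar k}\kappa_k^s\le\frac{\kappa^s}{1-2^{-s}},\qquad s>0.\tag{5.7}$$

The event $\{k<\bar k\}$ is determined before iteration $k$ begins. We may therefore sum the conditional bounds (5.6) and apply (5.7) with $s=2/3$, $1$ and $2$. Computing $e(z^0)$ adds $p$ evaluations and one product. This proves assertions 1 and 2. Assertion 3 follows from (5.7) because $16\cdot\frac43<22$. □

Estimate (5.6) depends only on the current ratio $\kappa_k$. The same algorithm therefore benefits from an error bound without being told of it.

**Corollary 5.2.** *Suppose in addition that $\operatorname{dist}(z,\Omega^*)\le\mu\,e(z)^\nu$ on $U$, where $\mu>0$ and $0<\nu\le1$. Then the limit (or last iterate) $\tilde z$ satisfies*

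$$\|z^k-\tilde z\|\le2\mu\big(2^{-k}e(z^0)\big)^\nu.$$

*If $\nu=1$, each iteration makes an expected $O(p(G\mu)^{2/3}+(G\mu)^2)$ constraint evaluations and $O(G\mu)$ products. If $\nu<1$, assertions 1 and 2 of Theorem 5.1 hold with $\kappa=\max\{1,G\mu\varepsilon^{\nu-1}\}$ and with constants depending on $\nu$.*

*Proof.* By (5.1), $\|\tilde z-P_{\Omega^*}(z^k)\|\le d_k$. Hence $\|z^k-\tilde z\|\le2d_k\le2\mu\,e(z^k)^\nu$. Also $\kappa_k\le G\mu\,e(z^k)^{\nu-1}$. For $\nu=1$, insert this in (5.6). For $\nu<1$, it gives (5.7) with the new $\kappa$ and with denominator $1-2^{-s(1-\nu)}$. □

When $\kappa$ is known, the coefficient of $\kappa^2$ can be brought arbitrarily close to one.

**Theorem 5.3.** *Let the SFP be consistent, with $\Omega$ given by (1.2). Algorithm 2 stops with probability one, and its output satisfies $e(\hat z)\le\varepsilon$. Its expected number of constraint evaluations is at most*

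$$(1+12\theta)\Big(\kappa^2+\frac{3p^{3/2}}{\theta^3}\Big).\tag{5.8}$$

*Proof.* By (3.6), $LK=\theta\kappa^2/N$. By (4.4) and (4.5), the expected number of rejected rounds is at most

$$\frac{G^2D^2}{LK\eta^2}\le\frac{(1+3\theta)^2N}{\theta}.$$

Since $\theta+(1+3\theta)^2\le1+12\theta$, the expected number of all rounds is at most $(1+12\theta)N/\theta$. Each round has conditional expected cost $\theta\kappa^2/N+p$, and $N\le3\sqrt p/\theta^2$. This proves termination and (5.8).

By (4.7), $c(\hat z)\le\eta\big((1-\theta)^{-1}+\theta\big)\le\eta(1+3\theta)=\varepsilon$. By (4.5) and (4.7), $\|B\hat z\|\le GD/(NL)\le\varepsilon$. □

The improvement over (1.5) does not depend on knowing the optimal value.

**Corollary 5.4.** *Let $\varphi_1,\dots,\varphi_p$ be convex and $G$-Lipschitz on $\mathbb R^n$, and let $\varphi=\max_j\varphi_j$ have a minimizer within distance $D$ of $x^0$. Given $G$, $D$ and $\varepsilon$ with $\kappa=GD/\varepsilon\ge1$, one can find $x$ with $\varphi(x)\le\min\varphi+\varepsilon$, with probability at least $9/10$, using $O(p\kappa^{2/3}+\kappa^2)$ evaluations of single functions and their subgradients.*

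*Proof.* By scaling, assume $G=1$. Let $\omega_i=(2/3)^iD$, and let $I$ be the least index with $\omega_I\le\varepsilon$. Before stage $i$ we hold a point $x$ and a number $b$ with $\varphi(x)\le b+\omega_i$. Initially $x=x^0$ and $b=\varphi(x^0)-D\le\min\varphi$.

At stage $i=0,\dots,I-1$, run Algorithm 1 from $(x^0,0)$ with $A=0$, $Q=\mathbb R$ and $c_j=\varphi_j-b-\omega_i/3$, until the residual is at most $\omega_i/3$. Let $M_i$ be the bound in assertion 1 of Theorem 5.1 with $3D/\omega_i$ in place of $\kappa$. Abort the run if an intersection in (3.3) is empty, or if it would exceed $20(I-i)^2M_i$ evaluations.

If the run finishes, replace $x$ by the $x$-part of its output. If it is aborted, increase $b$ by $\omega_i/3$. In both cases $\varphi(x)\le b+\omega_{i+1}$.

The inequality $b\le\min\varphi$ can be lost only by aborting a run with $b+\omega_i/3>\min\varphi$. The problem of such a run has a solution within distance $D$. By Markov's inequality, the run is aborted with probability at most $1/(20(I-i)^2)$. These probabilities sum to less than $1/10$.

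Finally, $\omega_i>(3/2)^{I-1-i}\varepsilon$, so

$$M_i=O\big((2/3)^{2(I-i)/3}(p\kappa^{2/3}+\kappa^2)\big).$$

The budgets therefore sum to $O(p\kappa^{2/3}+\kappa^2)$. □

## 6. Lower Bounds

The two constructions below are those of Carmon et al. [12] and of Nemirovski and Yudin [20]. We give a full proof because we need consistent SFPs, unrestricted query points and a sharp constant.

Fix $G\ge1$ and $D>0$. Let $\mathcal P$ be the class of problems (1.1)–(1.2), in all dimensions, with $p$ functions that are $G$-Lipschitz, with $\|B\|\le G$, and with $\operatorname{dist}(0,\Omega^*)\le D$. A rule for selecting subgradients is part of the problem. A method is given $A$, $p$, $G$ and $D$. It may be randomized, and it learns about the $c_j$ only through constraint evaluations.

**Theorem 6.1.** *Let $\ell\ge1$ be an integer and let $\gamma\in(0,1/4)$. Consider a method that makes at most $T$ constraint evaluations and returns a point $z$.*

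*(i) If $T\le p\ell/16$, then on some problem in $\mathcal P$, with probability at least $3/4-\gamma$,*

$$e(z)\ge\frac{(1-\gamma)^2GD}{2\ell^{3/2}}.$$

*(ii) If $T<\ell$, then on some problem in $\mathcal P$, with probability at least $1-\gamma$,*

$$e(z)\ge\frac{(1-\gamma)^2GD}{\sqrt\ell}.$$

*Proof.* We take $A=0$ and $Q=\mathbb R$, and we construct $1$-Lipschitz functions of $x$ alone. Multiplying them by $G$ gives the general case. By averaging, it suffices to prove the probability bounds for a random problem.

Let $h=D/\sqrt\ell$ and $\beta=\gamma h/(3\ell)$. Split the coordinates of $\mathbb R^n$ into $\ell$ blocks of a size $b$ to be chosen later. Let $r_i$ be supported on block $i$, with independent uniform entries $\pm b^{-1/2}$. The vectors $r_1,\dots,r_\ell$ are independent and orthonormal. Put $s_i(x)=r_i^Tx$ and $s_0\equiv h$.

In case (i), draw independent uniform indices $J_1,\dots,J_\ell\in\{1,\dots,p\}$ and set

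$$g_i=\tfrac{1-\gamma}2\,(s_{i-1}-s_i-2\beta),\qquad I_j=\{i\mid J_i=j\}.$$

In case (ii), set

$$g_i=(1-\gamma)(h-s_i-2i\beta),\qquad I_j=\{1,\dots,\ell\}.$$

In both cases let

$$c_j(x)=\max\{0,\ \|x\|-D,\ g_i(x)\ (i\in I_j)\}.\tag{6.1}$$

The oracle returns the gradient of the first active piece in a fixed order. The point $h\sum_ir_i$ has norm $D$ and is feasible, so the problem belongs to $\mathcal P$.

Call $x$ *far* if $\|x\|>2D/\gamma$. Since $g_i(x)\le(1-\gamma)(\|x\|+D)$, the only active piece at a far point is $\|x\|-D$, and it exceeds $D$.

Consider an auxiliary run of the method with a counter $i$, initially $0$. When $c_j$ is queried, the counter increases by one if $i+1\in I_j$. The query is then answered from (6.1) with the pieces $g_k$ beyond the new counter value omitted.

Let $E$ be the following event: every query or output point $x$ of this run that is not far, and is produced while the counter equals $i$, satisfies $|s_k(x)|<\beta$ for all $k>i$. Until the counter reaches $k$, the run does not use $r_k$. For fixed $x$ we have $\mathbb E(r_k^Tx)^2\le\|x\|^2/b$. Chebyshev's inequality and a union bound give

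$$\mathbb P(E^c)\le\frac{4(T+1)\ell D^2}{\gamma^2\beta^2b},$$

and we choose $b$ so large that this is at most $\gamma$.

On $E$, the auxiliary run coincides with the true run. To see this, consider a query made while the counter equals $i$, at a point that is not far. Every omitted piece $g_k$ of the queried function has $k\ge i+2$. In case (i), such a piece is negative at the query point. In case (ii), it is strictly smaller than the retained piece $g_{i+1}$. Thus no omitted piece is active. At far points the answers agree as well.

Suppose that $E$ holds and that the final counter is less than $\ell$. If the output $x$ is far, then $c(x)>D$ and both bounds hold. Otherwise $|s_\ell(x)|<\beta$. In case (i) this gives

$$\ell\,c(x)\ge\sum_ig_i(x)\ge\tfrac{1-\gamma}2(h-3\ell\beta)=\tfrac12(1-\gamma)^2h.$$

In case (ii) it gives $c(x)\ge g_\ell(x)\ge(1-\gamma)^2h$. These are the claimed bounds.

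In case (ii), the final counter is at most $T<\ell$, which completes that case.

In case (i), let phase $i$ consist of the queries made while the counter equals $i-1$. Call the phase *short* if the counter reaches $i$ within at most $p/8$ of these queries. The auxiliary run has not used $J_i$ before this phase, and its answers do not depend on $J_i$ until that index is queried. Each phase is therefore short with probability at most $1/8$.

If the counter reaches $\ell$ within $p\ell/16$ queries, then at least $\ell/2$ phases are short. By Markov's inequality, this has probability at most $1/4$. □

Consider the methods that, on every problem in $\mathcal P$, almost surely stop and return a point with $e(z)\le\varepsilon$. Let $\mathcal N$ be the infimum, over these methods, of the worst-case expected number of constraint evaluations.

**Corollary 6.2.** *For all $p\ge1$ and $\kappa=GD/\varepsilon>2$,*

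$$\max\Big\{\frac{p\kappa^{2/3}}{100},\ \kappa^2-1\Big\}\le\mathcal N=O(p\kappa^{2/3}+\kappa^2).$$

*Moreover, $\mathcal N/\kappa^2\to1$ as $p/\kappa^{4/3}\to0$.*

*Proof.* Truncate a method after $T$ evaluations, and let it return $0$ if it asks for another. Whenever the truncated method has residual above $\varepsilon$, the original method almost surely makes at least $T+1$ evaluations.

Apply Theorem 6.1(i) with $\ell$ the largest integer strictly below $(\kappa/2)^{2/3}$ and with $T=\lfloor p\ell/16\rfloor$. For small $\gamma$, the residual bound exceeds $\varepsilon$. Letting $\gamma\to0$ and using $\ell\ge\frac12(\kappa/2)^{2/3}$, we get

$$\mathcal N\ge\frac{3p\ell}{64}\ge\frac{p\kappa^{2/3}}{100}.$$

In the same way, part (ii) with $\ell$ the largest integer strictly below $\kappa^2$ and with $T=\ell-1$ gives $\mathcal N\ge\kappa^2-1$.

The upper bound is Theorem 5.1. If $p/\kappa^{4/3}\to0$, then $\kappa\to\infty$ and $\theta=(p^{3/2}/\kappa^2)^{1/4}\to0$. With this $\theta$, (5.8) equals $(1+12\theta)(1+3\theta)\kappa^2$. □

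## 7. Conclusions

For a consistent SFP described by $p$ convex inequalities, reweighted halfspace relaxation gives almost sure convergence of the whole sequence without any constraint qualification. Its expected number of constraint evaluations has the optimal dimension-free order $p\kappa^{2/3}+\kappa^2$, and it uses an expected $O(\kappa)$ matrix-vector products. With $\kappa$ known and $p=o(\kappa^{4/3})$, the optimal leading constant is attained as well. The lower bounds concern constraint evaluations only. The absolute constants of Algorithm 1 have not been optimized, and no numerical experiments are reported.
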